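# Mean Waiting Time and Transmission Window for Gated-Limited EPONs with Dependent Vacations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Ye, Lee and Hu expressed the mean waiting time of a gated-limited queue with independent vacations through the second moment of its window size. They applied the formula to an Ethernet Passive Optical Network (EPON) by treating the windows of its $N$ users as independent and identically distributed. We analyze the coupled network itself and allow the users to differ. We assume stability, Poisson arrivals, independent packet and guard times with finite variances, and no propagation delay. We find the exact correction to their formula: it is nonnegative and can exceed the formula by any factor. We then enclose each user's mean waiting time between explicit bounds. When rates are $O(1/N)$, packet and guard times are of order one, and the total load stays away from one, the relative gap is $O(1/N)$. This holds uniformly in the window limits, up to the stability boundary, and the order is best possible. The method also gives a window-size rule for bounded packets and constant guard times, and asymptotic independence of finitely many queues in large limited-service polling systems.

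## I. Introduction

In an EPON, $N$ optical network units (ONUs) take turns on one upstream channel. Each ONU reports its backlog at the end of its transmission window (TW). Under gated-limited service, its next window carries the reported packets up to a limit $M$. The limit protects the other users, and choosing it requires knowing how much delay it causes.

For one ONU, the time between its windows is a vacation. These vacations depend on its queue: a long cycle brings more packets to every ONU, and those packets lengthen later cycles. This paper determines how much that dependence adds to the mean delay.

### A. Previous Works Related to Limited-Service Polling

The closest work is that of Huang, Ye, Lee and Hu [1]. Their Theorem 1 gives the mean waiting time for i.i.d. vacations in terms of the second moment of the window size. To use it for an EPON, they assume identical ONUs with independent windows, approximate the cycle time by a Gaussian variable, and compute the moment iteratively. Their window rule rests on the same approximations. An earlier approximation for large windows appears in [2].

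For the coupled system, the pseudo-conservation law [3], [4] determines a weighted sum of mean waiting times. Under limited service it contains unknown quantities [5], [6]. It leads to bounds on that sum and to approximations for individual queues [6], [7]. Heavy-traffic limits for two queues are proved in [8].

Meyfroyt, Boon, Borst and Boxma [9] study symmetric systems with many queues. For branching-type disciplines, they show that the scaled cycle time becomes deterministic. They suggest that this persists under limited service, so that the queues behave as independent bulk-service queues; see also [10]. Our reference queue is their limiting model. We know of no earlier bound on its error for the coupled limited-service system.

### B. Approach and Contributions

Monotonicity of polling systems is known [11], [12], as is the backward construction of their steady state [13], [14]. We combine these with Harris's inequality [15], so that the covariances between cycles are nonnegative. Our key estimate bounds their *sum* by a constant that involves no window limit. We convert it into delay bounds using Newman's covariance comparison [16] and the generator form of Stein's method (see [17]).

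Under assumptions A1–A4 of Section III, the contributions are as follows.

1. Theorem 1 is an exact mean waiting time formula for every ONU of the coupled network. It contains Theorem 1 of [1] as the case $N=1$.
2. Theorem 2, the main result, gives two-sided bounds for each ONU with no unknown moments. Their relative gap is $O(1/N)$ in the regime stated in the abstract.
3. Theorem 3 gives a Chernoff bound for the coupled network. For bounded packets and constant guard times, it yields a closed-form window rule.
4. Theorem 4 proves the behavior suggested in [9] for the standard gated and exhaustive limited disciplines, without requiring symmetry.

Section II gives an example and the notation. Section III treats the mean waiting time, and Section IV treats window sizes and large networks. Two proofs are deferred to the appendices.

## II. Motivation and Overview

Take $N$ identical ONUs with constant packet time $\overline X$ and constant guard time $G_1$. Let $W_{\rm ind}$ be the formula of [1], evaluated with the *true* moments of the network. Section III-C shows that, as the arrival rate increases to the stability boundary, the true mean waiting time $\overline W$ satisfies

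$$
\frac{\overline W}{W_{\rm ind}}\longrightarrow 1+\frac{N-1}{N^2}\cdot\frac{(M\overline X)^2}{G_1(M\overline X+G_1)}. \tag{1}
$$

For $N=32$, $M=10$, $\overline X=12\,\mu s$ and $G_1=1.512\,\mu s$, the limit is about $3.4$. For every $N\ge2$ it is unbounded in $M$. More accurate moments therefore cannot repair the independence approximation.

A round consists of a guard interval followed by a window, for each ONU $j=1,\dots,N$ in turn. We tag one ONU, number it $N$, and omit its index. Its $n$-th cycle starts at a report and consists of a vacation and a window. We use the following notation.

| Symbol | Meaning |
|---|---|
| $\lambda_j,\ X_j,\ M_j$ | Arrival rate, packet time and window limit of ONU $j$ |
| $G=\sum_jG_j$ | Guard time per round, including reports, with mean $\overline G$ and variance $\sigma_G^2$ |
| $\rho_j=\lambda_j\overline X_j,\ \ \rho_E=\sum_j\rho_j$ | Individual and total load |
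| $\mu_C=\overline G/(1-\rho_E)$ | Mean cycle time |
| $a=\lambda\mu_C,\ \ \delta=M-a$ | Mean used and unused window capacity |
| $L_n$ | Report at the start of cycle $n$ |
| $K_n=\min(L_n,M),\ \ Q_n=L_n-K_n$ | Packets admitted and packets left outside the gate |
| $V_n,\ B_n,\ C_n=V_n+B_n$ | Vacation, window and cycle durations |
| $A_n$ | Tagged arrivals in cycle $n$ |
| $\Pi_y$ | A Poisson variable with mean $y$ |

The reports obey

$$
L_{n+1}=(L_n-M)^++A_n. \tag{2}
$$

Our bounds use three constants, none of which depends on a window limit:

$$
s=\sum_j\lambda_j\overline{X_j^2},\qquad
w=\frac{s}{2(1-\rho_E)}+\frac{\sigma_G^2}{2\overline G},\qquad
\eta=\frac{\overline X+w}{1-\rho_E}.
$$

## III. Modeling of the Coupled EPON

We assume the following throughout.

- **A1.** The ONUs receive independent Poisson streams of positive rates. They have infinite buffers and finite limits $M_j\ge1$, and send packets in arrival order.
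- **A2.** Packet and guard times are independent copies of $X_j$ and $G_j$, independent of the arrivals, with finite variances. Also $\overline X_j>0$ and $\overline G>0$.
- **A3.** There is no propagation delay.
- **A4.** The stability conditions $\rho_E<1$ and $\lambda_j\mu_C<M_j$ hold for every $j$.

A permanently backlogged malicious ONU is covered by counting its full window as part of a guard interval.

We use two standard facts.

- **F1** (Harris's inequality [15]). Nonnegative nondecreasing functions $U,U'$ of the same independent random variables satisfy $E[UU']\ge EU\,EU'$. Adding constants extends this to integrable functions bounded below.
- **F2.** If finite random variables $Z,Z'$ have the same law and $Z'-Z$ is integrable, then $E[Z'-Z]=0$. To see this, truncate both at $\pm t$ and use dominated convergence.

### A. Dependence Among Cycles

**Lemma 1.** *The network started empty converges in law to a stationary ergodic regime with finite reports. In this regime $EC=\mu_C$ and $EA=EK=a$, and $A$ and $C$ have finite variances. All of $L_n,Q_n,K_n,A_n,V_n,B_n$ are nondecreasing functions of one family of independent random variables.*

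*Proof.* For each round $n\in\mathbb Z$ and each ONU $j$, prepare one guard slot and $M_j$ packet slots, with independent lengths. Attach to each slot one arrival count per ONU. For a slot of length $x$, the count for ONU $i$ is the Poisson$(\lambda_ix)$ quantile of an independent uniform variable. It is nondecreasing in both $x$ and that variable.

A window of $k$ packets uses its first $k$ packet slots. Whether a slot is used depends only on earlier slots, so this construction has the law of the network.

Start empty at some past visit. Each report equals $(\text{previous report}-M_j)^+$ plus the counts in the slots used since then. By induction over visits, the reports and the set of used slots are nondecreasing in the lengths and the uniforms. They are also nondecreasing as the start moves earlier.

Let the start tend to $-\infty$. The limit is stationary and ergodic, being a shift-equivariant function of i.i.d. rounds. The variables $A_n$ and $C_n$ are bounded by sums over all slots of a round, so they have finite variances.

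Put $c=EC$. ONU $j$ receives on average $\lambda_jc$ packets per cycle. From an empty start, departures never exceed arrivals, so its limiting mean window size is at most $\lambda_jc$. Hence $c\le\overline G+\rho_Ec$, which gives $\lambda_jc\le\lambda_j\mu_C<M_j$. Iterating (2) and passing to the monotone limit gives

$$
L_0=\sup_{k\ge1}\Big(\sum_{l=1}^kA_{-l}-(k-1)M\Big). \tag{3}
$$

This is finite by the ergodic theorem. Now F2, applied to $L_1-L_0=A_0-K_0$, gives $EK=EA$. The same holds at every ONU, so $c=\overline G+\rho_Ec$. ∎

From now on the network is stationary, and variables without a time index belong to one cycle. Note that $\lambda\overline V=(1-\rho)a$.

Tagged arrivals during a cycle do not affect that cycle's length. Given the past, the slot lengths and the other ONUs' arrivals, they therefore form a Poisson process on an interval of length $C$. In particular,

$$
\operatorname{Var}A=a+\lambda^2\operatorname{Var}C,\qquad E[LA]=\lambda E[LC],\qquad E[QA]=\lambda E[QC]. \tag{4}
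$$

**Lemma 2.** *Write $\beta_j=Ee^{\theta X_j}$. If $\theta>0$ and $z\ge1$ satisfy*

$$
\lambda\beta\,(z-1)+\sum_j\lambda_j(\beta_j-1)\le\theta, \tag{5}
$$

*then $Ez^{A_1+\dots+A_m}\le(Ee^{\theta G})^m$ for every $m\ge1$. Moreover, with no assumption on exponential moments, $c_A=\sum_{l\ge1}\operatorname{Cov}(A_0,A_l)$ satisfies*

$$
\tfrac12(\operatorname{Var}A-a)+c_A\le a\lambda\eta. \tag{6}
$$

*Proof.* Start empty before round 1. At the end of a used slot, let $J$ be the number of tagged arrivals so far and let $n_j$ be the content of ONU $j$. Put $Z=z^J\prod_j\beta_j^{n_j}$.

The arrivals in a slot of length $x$ multiply $Z$ by a factor with mean

$$
\exp\Big(x\Big[\lambda\beta(z-1)+\sum_j\lambda_j(\beta_j-1)\Big]\Big)\le e^{\theta x}.
$$

A packet slot of ONU $j$ also divides $Z$ by $\beta_j$, so it does not increase $EZ$. A guard slot multiplies $EZ$ by at most $Ee^{\theta G_j}$. Since $\beta_j\ge1$, after $km$ rounds we have $Ez^J\le(Ee^{\theta G})^{km}$.

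Split these rounds into $k$ blocks of length $m$, with arrival counts $J_1,\dots,J_k$. By F1,

$$
\prod_{l=1}^kEz^{J_l}\le(Ee^{\theta G})^{km}.
$$

As $l\to\infty$, $Ez^{J_l}$ increases to its stationary value. Taking $k$-th roots and letting $k\to\infty$ proves the first claim.

For (6), suppose first that all slot lengths are bounded. Let $z=1+x$ with $x>0$ small, and take equality in (5). With $d=1-\rho_E$, this reads

$$
\lambda x=d\theta-(s/2+d\overline X)\theta^2+O(\theta^3).
$$

Inverting this relation gives

$$
\log Ee^{\theta G}=\overline G\theta+\tfrac12\sigma_G^2\theta^2+O(\theta^3)=ax+a\lambda\eta x^2+O(x^3).
$$

For $S=A_1+\dots+A_m$, we also have

$$
\log E(1+x)^S=ma\,x+\tfrac12(\operatorname{Var}S-ma)x^2+O(x^3).
$$

The linear terms in the first claim agree, so

$$
\operatorname{Var}S\le ma(1+2\lambda\eta). \tag{7}
$$

For unbounded lengths, truncate every slot length at $b$; this preserves A4. The counts are nondecreasing both in $b$ and as the start moves earlier, so the two limits commute. The stationary counts of the truncated network thus increase to $A_n$, and (7) follows by monotone convergence of the first two moments.

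Finally, $\operatorname{Cov}(A_0,A_l)\ge0$ by F1. Divide (7) by $2m$ and let $m\to\infty$. ∎

Define

$$
D=\operatorname{Cov}(Q,C)+\frac\lambda2\operatorname{Var}C,\qquad
\kappa=\frac1a\Big[D+\operatorname{Cov}(K,V)+\frac{\overline X}2\operatorname{Var}K\Big]. \tag{8}
$$

**Lemma 3.** *The means $EL$ and $E[LC]$ are finite, every term in (8) is nonnegative, and $\kappa\le\eta$.*

*Proof.* Let $L^{[m]}_0$ be (3) restricted to $k\le m$, and let $Q^{[m]}_0=(L^{[m]}_0-M)^+$. Subtracting either variable from $\sum_{l=1}^mA_{-l}$ leaves a nonnegative nondecreasing function of the counts. By F1, each therefore has covariance at most $c_A$ with $A_0$.

Since $(Q^{[m]}_0+A_0-M)^+\ge Q^{[m]}_1$, squaring and taking means gives

$$
2\delta\,EQ^{[m]}\le2c_A+\operatorname{Var}A+\delta^2\le a(1+2\lambda\eta)+\delta^2. \tag{9}
$$

Let $m\to\infty$. Then (9) holds for $Q$, and (4) gives $\lambda\operatorname{Cov}(L,C)\le c_A$.

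Nonnegativity follows from F1. Since $\operatorname{Cov}(K,B)=\overline X\operatorname{Var}K$, equations (4) and (6) give

$$
a\kappa\le\operatorname{Cov}(L,C)+\tfrac\lambda2\operatorname{Var}C\le a\eta.\qquad∎
$$

### B. M/G/1 Queue with Dependent Vacations and Gated-Limited Service

Put $K_{(2)}=E[K(K-1)]$. The formula of [1, Theorem 1] is

$$
W_{\rm ind}=\frac{\dfrac{\lambda\overline{X^2}}2+\dfrac{(1-\rho)\overline{V^2}}{2\overline V}+\Big[1-\dfrac{(1+\rho)K_{(2)}}{2Ma}-\dfrac{\lambda\overline V}M\Big]\overline V}{1-\rho-\lambda\overline V/M}.
$$

Its denominator equals $(1-\rho)\delta/M$.

**Theorem 1.** *Under A1–A4, the mean waiting time of the tagged ONU is*

$$
\overline W=W_{\rm ind}+\frac{\operatorname{Cov}(Q,V)+(1-\lambda\overline V/M)\operatorname{Cov}(K,V)}{a\,(1-\rho-\lambda\overline V/M)}.
$$

*The numerator of the correction lies in $[0,a\kappa]\subseteq[0,a\eta]$.*

For $N=1$, the vacation is a guard time independent of $L$. The correction then vanishes and we recover the theorem of [1].

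*Proof.* Count the waiting accumulated during one cycle. The $Q$ excluded packets wait throughout it. New arrivals contribute $\lambda C^2/2$ in conditional mean. The $K$ admitted packets wait through the vacation and through their predecessors in the window. Little's law gives

$$
a\overline W=E[QC]+\frac\lambda2E[C^2]+E[KV]+\frac{\overline X}2K_{(2)}. \tag{10}
$$

Apply F2 to $L(L-1)/2$, whose increment is integrable by Lemma 3. Using (4) and $QK=MQ$, we get

$$
\lambda E[QC]+\frac{\lambda^2}2E[C^2]=M\,EQ+\frac12K_{(2)}. \tag{11}
$$

Together, (10) and (11) yield

$$
M\,EQ=a\lambda\overline W-\lambda E[KV]-\tfrac12(1+\rho)K_{(2)}.
$$

The packet times in the window are independent of $(L,V)$, so

$$
E[QC]=(\overline V+M\overline X)EQ+\operatorname{Cov}(Q,V),
$$

$$
E[C^2]=\overline{V^2}+2\overline XE[KV]+\overline X^2K_{(2)}+a\overline{X^2}.
$$

Substitute these in (10) and eliminate $EQ$:

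$$
a\Big(1-\rho-\frac{\lambda\overline V}M\Big)\overline W
=\frac{a\lambda\overline{X^2}+\lambda\overline{V^2}}2+\Big(1-\frac{\lambda\overline V}M\Big)E[KV]-\frac{(1+\rho)K_{(2)}\overline V}{2M}+\operatorname{Cov}(Q,V).
$$

The formula follows from $E[KV]=a\overline V+\operatorname{Cov}(K,V)$ and $\lambda/a=(1-\rho)/\overline V$. The bounds follow from Lemma 3, because $0\le\operatorname{Cov}(Q,V)\le\operatorname{Cov}(Q,C)$ by F1. ∎

### C. Explicit Bounds on the Mean Packet Waiting Time

The *reference queue* is recursion (2) driven by i.i.d. Poisson$(a)$ counts. Denote its stationary variables by $L^\circ,K^\circ,Q^\circ$. Spitzer's formulas for a random walk with negative drift [18] give

$$
q^\circ:=EQ^\circ=\sum_{n\ge1}\frac{E(\Pi_{na}-nM)^+}n,\qquad
\Pr\{L^\circ<M\}=\exp\Big(-\sum_{n\ge1}\frac{\Pr\{\Pi_{na}\ge nM\}}n\Big).
$$

Both depend only on $a$ and $M$. Define

$$
W^\circ=\frac{q^\circ}\lambda+\frac{(3-\rho)\mu_C-\overline X}2.
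$$

The next lemma is proved in Appendix A.

**Lemma 4.** *We have*

$$
0\le EQ-q^\circ\le\lambda\kappa\Big(\frac23\sqrt a+\frac{5a}{3\delta}\Big), \tag{12}
$$

$$
\sup_k\big|\Pr\{L\ge k\}-\Pr\{L^\circ\ge k\}\big|\le\frac23\lambda\kappa\Big(\sqrt a+\frac a\delta\Big). \tag{13}
$$

**Theorem 2.** *Under A1–A4, the following hold for every $N$ and every choice of tagged ONU.*

*(a) The mean waiting time satisfies*

$$
W^\circ+\kappa\ \le\ \overline W\ \le\ W^\circ+\kappa\Big(1+\frac23\sqrt a+\frac{5a}{3\delta}\Big),\qquad0\le\kappa\le\eta. \tag{14}
$$

*In particular,*

$$
0\le\overline W-W^\circ\le\eta\Big(3+\frac{10}3\lambda W^\circ\Big). \tag{15}
$$

*(b) The constants $\kappa_j$ of the ONUs satisfy $\sum_j\rho_j(\kappa_j-\overline X_j/2)=\rho_Ew$. If the ONUs and their guard times are statistically identical, then $\kappa=w+\overline X/2$.*

*(c) The mean waiting time also satisfies*

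$$
\Big|\overline W-W^\circ-\kappa\Big(1+\frac a\delta\Big)\Big|\le\frac32\mu_C.
$$

*Proof.* Write each product moment in (10) as a product of means plus a covariance. This gives

$$
\overline W=\frac{EQ}\lambda+\frac{(3-\rho)\mu_C-\overline X}2+\kappa
=W^\circ+\kappa+\frac{EQ-q^\circ}\lambda. \tag{16}
$$

Lemmas 3 and 4 now give (14).

Rewriting (11) in the same way, and repeating its derivation for the reference queue, gives

$$
2\delta\,EQ=a-\operatorname{Var}K+2\lambda D,\qquad2\delta q^\circ=a-\operatorname{Var}K^\circ. \tag{17}
$$

Both $K$ and $K^\circ$ lie in $[0,M]$ and have mean $a$, so their variances are at most $a\delta$. Hence $2\lambda W^\circ\ge a+a/\delta-1$. Using $2\sqrt a\le1+a$, we obtain

$$
1+\frac23\sqrt a+\frac{5a}{3\delta}\le\frac43+\frac53\Big(a+\frac a\delta\Big)\le3+\frac{10}3\lambda W^\circ,
$$

which proves (15).

For (b), we use the pseudo-conservation law [3], [4]. It applies to a stable cyclic system with Poisson input and independent service and switchover times, when service is nonpreemptive, does not anticipate service times, and pauses only for switchovers. In our notation it states

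$$
\sum_j\rho_j\overline W_j=\rho_E\Big(w+\frac{\overline G}2\Big)+\frac{\mu_C}2\Big(\rho_E^2-\sum_j\rho_j^2\Big)+\sum_jEZ_j,
$$

where $Z_j$ is the work left at queue $j$ when its visit ends. For the tagged ONU, $EZ=\overline X\,EL=\rho(\mu_C+EQ/\lambda)$, and likewise for the others. Insert (16) for each ONU. The terms containing $EQ$ cancel, and so do those containing $\mu_C$, since $\overline G=(1-\rho_E)\mu_C$. What remains is (b).

For (c), equations (8) and (17) give

$$
2\delta(EQ-q^\circ)-2a\lambda\kappa=\operatorname{Var}K^\circ-(1+\rho)\operatorname{Var}K-2\lambda\operatorname{Cov}(K,V).
$$

Also $0\le\operatorname{Cov}(K,V)=E[(M-K)(\overline V-V)]\le\delta\overline V$. The right side therefore lies in $[-3a\delta,a\delta]$. Divide by $2\delta\lambda$ and use (16). ∎

*1) Accuracy.* Let $N$ grow with all $\lambda_j=O(1/N)$ and with $\overline G$ of order $N$. Suppose the second moments of all $X_j$ and $G_j$ are bounded and $\rho_E$ stays away from one. Then $\eta=O(1)$ and $W^\circ\ge\mu_C-\overline X/2$, so (15) gives

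$$
\overline W=(1+O(1/N))\,W^\circ
$$

uniformly over all limits $M_j$ that satisfy A4, however small $\delta$ is.

The two scenarios of [1] have $N=32$, constant packet time $1\,\mu s$ and $G_1=1.512\,\mu s$. At their subscribed rates, $(\rho_E,M)$ is $(0.3,3)$ or $(0.7,9)$. By part (b), the interval (14) has width below $0.72\,\mu s$ and $3.9\,\mu s$, respectively. It thus determines $\overline W$ to within $0.7\%$ and $1.7\%$.

*2) Sharpness.* Take identical ONUs and increase $\lambda$ until $\delta\downarrow0$. Part (c) and (17) give

$$
\delta W^\circ\to\frac M{2\lambda},\qquad\delta\overline W\to\frac M{2\lambda}(1+2\lambda\kappa), \tag{18}
$$

with the parameters evaluated at the boundary. Since $2\lambda\kappa\ge\rho_E/N$, the order $1/N$ is attained. Part (c) also shows that the coefficient $5/3$ in (14) cannot be replaced by a number below $1$.

*3) Proof of (1).* With constant packet and guard times, $\operatorname{Var}K\le a\delta\to0$ at every ONU, so $\operatorname{Var}V\to0$. The numerator of $W_{\rm ind}$ then tends to

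$$
\frac{\rho^2}{2\lambda}+\frac{1-\rho^2}{2\lambda}=\frac1{2\lambda}.
$$

By (18) and part (b),

$$
\frac{\overline W}{W_{\rm ind}}\to(1-\rho)(1+2\lambda\kappa)=1+\frac{(N-1)\rho^2}{1-\rho_E}.
$$

At the boundary, $N\rho=\rho_E=M\overline X/(M\overline X+G_1)$, which gives (1).

## IV. Optimum Transmission Window Size

Following [1], we seek a limit $M$ with $\Pr\{L\ge M\}\le\varepsilon$, for a given $0<\varepsilon<1$.

### A. Chernoff Bound of Queue Length

**Theorem 3.** *Assume A1–A4.*

*(a) If $\theta>0$ and $z\ge1$ satisfy (5), then $\Pr\{L\ge M\}\le z^{-M}Ee^{\theta G}$.*

*(b) Suppose all packet times are at most $b$ and the guard times are constant. With $\omega=\lambda b/(1-\rho_E)^2$,*

$$
\Pr\{L\ge M\}\le\exp\Big(-\frac{(M-a)^2}{2M(1+2\omega)}\Big).
$$

*Hence the criterion holds whenever*

$$
M\ge a+\alpha+\sqrt{\alpha^2+2\alpha a},\qquad\alpha=(1+2\omega)\log\varepsilon^{-1}. \tag{19}
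$$

*Proof.* We use the familiar fact that a queue smooths its input. Let $u(x)=z^x$. Convexity and $A_0-K_1=Q_1-Q_0$ give

$$
u(A_0)-u(K_1)\ge u'(K_1)(Q_1-Q_0)\ge u'(M)(Q_1-Q_0).
$$

The last step holds because $K_1=M$ whenever $Q_1>0$, and $u'(K_1)\le u'(M)$ always. Taking means gives $z^M\Pr\{L\ge M\}\le Ez^K\le Ez^A$. Lemma 2 proves (a).

For (b), choose

$$
y=\frac{\delta}{M(1+2\omega)},\qquad\theta=\frac{\lambda y}{1-\rho_E},\qquad z=1+y-\omega y^2.
$$

Then $\theta b\le\omega y<1/2$, so $z\ge1$. The inequality $e^t-1\le t/(1-t)$ for $0\le t<1$ gives

$$
\beta_j-1\le\frac{\theta\overline X_j}{1-\theta b},\qquad\beta\le\frac1{1-\theta b}.
$$

The left side of (5) is therefore at most $[\lambda(z-1)+\rho_E\theta]/(1-\theta b)=\theta$. Now $\theta\overline G=ay$ and $\log z\ge y-(\omega+\frac12)y^2$. Substituting in (a) gives the tail bound, and solving $(M-a)^2\ge2\alpha M$ gives (19). ∎

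### B. Selection of the Window Size

Rule (19) has the shape of the upper bound in [1, Theorem 2], but needs neither a Gaussian cycle time nor the approximation $L\approx A$. It does not involve the other ONUs' limits. Since $a$ and $\omega$ increase with the arrival rates, a limit computed at the subscribed rates remains valid at all lower rates.

The rule is sufficient but need not be minimal. In a large network, (13) identifies the minimum. Fix $a$ and $\varepsilon$, and let $M^\circ$ be the least integer $M>a$ for which the reference queue has $\Pr\{L^\circ\ge M\}\le\varepsilon$. Suppose this inequality is strict at $M^\circ$. Applying (13) to the finitely many integers in $(a,M^\circ]$ shows that, once $\lambda\eta$ is small enough, $M^\circ$ is exactly the least stable limit meeting the criterion in the coupled network.

### C. Large Networks and the Classical Limited Disciplines

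Two other rules are standard in polling theory.

- Under the *classical gated-limited* rule, $L$ is the content at the start of a window, and that window carries $\min(L,M)$ packets. Cycles run between window starts.
- Under the *exhaustive-limited* rule, a window lasts until the buffer is empty or $M$ packets have been sent. Cycles run between window ends, and $L$ is the number sent in a window plus the number it leaves behind.

**Theorem 4.** *Assume A1–A4, with either of these rules or the report-based rule of Section II.*

*(a) The cycle time satisfies $\operatorname{Var}C\le(s\mu_C+\sigma_G^2)/(1-\rho_E)^2$.*

*(b) Consider a sequence of networks with a fixed finite set of marked ONUs. Suppose each marked ONU $i$ has a fixed limit $M_i$, with $\lambda_i\mu_C\to a_i^*\in(0,M_i)$ and $\lambda_i\eta_i\to0$. Then their stationary variables $L$ in one round converge jointly, in total variation, to independent reference queues with parameters $(a_i^*,M_i)$.*

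*(c) Under the classical gated-limited rule,*

$$
0\le\overline W-\big(W^\circ-(1-\rho)\mu_C\big)\le\eta\Big(1+\frac23\sqrt a+\frac{5a}{3\delta}\Big).
$$

The proof is in Appendix B. In the regime of [9], the queues are identical, and the total arrival rate and the individual service and switchover laws are fixed. Then $a$ and $\eta$ are constant, $\operatorname{Var}(C/N)=O(1/N)$, and part (b) applies.

## V. Conclusion

Under A1–A4, dependence between vacations and backlog can only raise the mean delay above the formula of [1] evaluated at the true moments. The total dependence is bounded by a constant that involves no window limit. This gives explicit delay bounds for each ONU and a proved window rule.

The bounds are tight when $\lambda\kappa$ is small and $\kappa$ is small compared with a cycle. For identical ONUs this requires $N(1-\rho_E)$ to be large, while the general estimate $\kappa\le\eta$ requires $N(1-\rho_E)^2$ to be large. Propagation delays and non-Poisson traffic are not treated.

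## Appendix A: Proof of Lemma 4

Put $H=1+\sqrt a/\delta$ and $\Delta f(x)=f(x+1)-f(x)$. We use the Poisson identity

$$
E[(\Pi_y-y)f(\Pi_y)]=yE\Delta f(\Pi_y). \tag{20}
$$

*Step 1: unused capacity.* Let $1\le k\le M$, and let $U$ have the law of $k-\Pi_a$ given $\Pi_a<k$. Applying (20) to $(k-x)^+$ gives $EU^2=a+(k-a)EU$. Thus $(EU)^2\le a+\delta EU$, and $EU\le\delta+\sqrt a=\delta H$.

So, given that a step of the reference chain lands below $M$, its mean distance from $M$ is at most $\delta H$, whatever the starting state. Since $E(M-L^\circ)^+=\delta$, it follows that $\Pr\{L^\circ<M\}\ge1/H$.

*Step 2: the Poisson equation.* Let $f(x)$ be $(x-M)^+$ or $\mathbf 1\{x\ge k\}$. Let $L_n^x$ be the reference chain started at $x$, and let $T_x=\min\{n\ge0:L_n^x<M\}$. Up to $T_x$ the chain is a random walk with steps $\Pi_a-M$, so $ET_x<\infty$. Define

$$
\phi(x)=E\sum_{n=0}^{T_x}\Delta f(L_n^x),\qquad g(x)=\sum_{0\le v<x}\phi(v),\qquad\Gamma(q,y)=Eg(q+\Pi_y).
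$$

We claim that

$$
\phi(x)=c\,(x-M)^++\psi(x),\qquad0\le\psi\le H, \tag{21}
$$

with $c=1/\delta$ for the first choice of $f$ and $c=0$ for the second.

For the first choice, $\phi(x)=ET_x$, which is nondecreasing and vanishes for $x<M$. For $x\ge M$, Wald's identity gives $\delta ET_x=x-M+E[M-L^x_{T_x}]$, and Step 1 applies.

For the second choice, $\phi(x)$ is at most the mean number of visits of the unrestricted walk to $k-1$. The walk never returns to its starting point if all its partial sums are negative. By (3), that event has probability $\Pr\{L^\circ<M\}\ge1/H$. The mean number of visits to any point is therefore at most $H$. This proves (21).

Conditioning on the first step gives

$$
\phi(x)=\Delta f(x)+\mathbf 1\{x\ge M\}\,E\phi(x-M+\Pi_a).
$$

Hence $g(x)-\Gamma((x-M)^+,a)-f(x)$ is constant in $x$.

By (21), $|g(L_1)-g(L_0)|$ is at most a constant times $(1+L_0+A_0)(M+A_0)$. This is integrable both in the network, by Lemma 3, and in the reference queue. Applying F2 to the reference queue identifies the constant as $-Ef(L^\circ)$. Applying it to the network, where $Eg(L_1)$ is computed by conditioning on $(L_0,C_0)$, gives

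$$
Ef(L)-Ef(L^\circ)=E[\Gamma(Q,Y)-\Gamma(Q,a)],\qquad Y=\lambda C. \tag{22}
$$

*Step 3: comparison.* We have $\Gamma_y(q,y)=E\phi(q+\Pi_y)$ and

$$
\Gamma_{yy}(q,y)=\Gamma_y(q+1,y)-\Gamma_y(q,y)=E\Delta\phi(q+\Pi_y).
$$

Apply (20) to $\psi(q+\cdot)-H/2$ and use $E|\Pi_y-y|\le\sqrt y$. This gives

$$
|\Gamma_{yy}(q,y)|\le h(y):=c+\frac H{2\sqrt y}.
$$

Since $EY=a$, Taylor's formula writes the right side of (22) as

$$
\operatorname{Cov}(\Gamma_y(Q,a),Y)+E\Big[(Y-a)^2\int_0^1(1-t)\,\Gamma_{yy}\big(Q,(1-t)a+tY\big)\,dt\Big]. \tag{23}
$$

Both functions $q\mapsto h(a)q\pm\Gamma_y(q,a)$ are nondecreasing. By F1, the first term has absolute value at most $h(a)\operatorname{Cov}(Q,Y)$. The integral has absolute value at most

$$
\int_0^1(1-t)\,h((1-t)a)\,dt=\frac12\Big(c+\frac{2H}{3\sqrt a}\Big).
$$

Since $\operatorname{Cov}(Q,Y)+\frac12\operatorname{Var}Y=\lambda D\le a\lambda\kappa$, we conclude that

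$$
|Ef(L)-Ef(L^\circ)|\le a\lambda\kappa\Big(c+\frac{2H}{3\sqrt a}\Big).
$$

The two values of $c$ give the upper bounds in (12) and (13). For $f(x)=(x-M)^+$, the function $\phi$ is nondecreasing, so both terms of (23) are nonnegative. This gives the lower bound in (12). ∎

## Appendix B: Proof of Theorem 4

Recursion (2) holds under all three rules. In the slot construction, the use of a slot remains a nondecreasing function of earlier slots. This is immediate for the classical gated rule. Under the exhaustive rule, slot $k\le M$ is used exactly when, for every $l\le k$, the content at the window start plus the ONU's arrivals in the first $l-1$ slots is at least $l$.

The proofs of Lemma 1, Lemma 2 and (9) use only these properties, so those results hold under all three rules.

*(a)* Suppose first that the lengths are bounded. In the proof of Lemma 2, replace $z^J$ by $e^{\gamma t}$, where $t$ is the elapsed time and $\gamma=\theta-\sum_j\lambda_j(\beta_j-1)$. For small $\theta>0$ we have $\gamma>0$, and the same argument gives $Ee^{\gamma C}\le Ee^{\theta G}$.

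With $d=1-\rho_E$, we have $\theta=\gamma/d+s\gamma^2/(2d^3)+O(\gamma^3)$. Therefore

$$
\log Ee^{\gamma C}\le\mu_C\gamma+\frac{s\mu_C+\sigma_G^2}{2d^2}\gamma^2+O(\gamma^3).
$$

Since $EC=\mu_C$, comparing second-order terms proves (a). Truncation, as in Lemma 2, removes the boundedness assumption.

*(b)* Part (a) gives $\operatorname{Var}C\le2\eta_i\mu_C$ for the cycles of marked ONU $i$. Hence $E|\lambda_iC-a_i^*|\to0$.

Run the stationary network forward. In each new cycle of a marked ONU, generate its arrivals from a fresh independent Poisson process $P$ of rate $\lambda_i$. Given all other randomness, the cycle length is a stopping time for $P$. Optional stopping at the maximum and the minimum of $C$ and $a_i^*/\lambda_i$ gives

$$
E|P(C)-P(a_i^*/\lambda_i)|=E|\lambda_iC-a_i^*|\to0.
$$

Fix $m$. With probability tending to one, the counts in the next $m+1$ cycles of all marked ONUs therefore equal mutually independent Poisson$(a_i^*)$ variables. Drive independent stationary reference queues with these variables.

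After $m$ steps, the value of $Q$ in recursion (2) is the same for all initial values $Q_0$ with $Q_0+\sum_{n=0}^{m-1}(A_n-M_i)\le0$. The initial values are tight along the sequence by (9), and the Poisson increments have negative mean. Pass to the limit along the sequence, then let $m\to\infty$. The probability that any marked ONU differs from its reference queue after $m+1$ cycles tends to zero. Stationarity gives (b).

*(c)* Under the classical gated rule, tagged arrivals again do not affect their own cycle, and the packet times in the window are independent of $L$. Thus (4), Lemma 3 and Lemma 4 hold unchanged.

Admitted packets no longer wait through the vacation, so (10) loses the term $E[KV]$. The right side of (16) therefore decreases by $(1-\rho)\mu_C+\operatorname{Cov}(K,V)/a$. Since $0\le\operatorname{Cov}(K,V)\le a\kappa\le a\eta$, the claim follows from (12). ∎
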